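# An Optimal Reduction from Loop-free Stochastic Shortest Paths to Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the loop-free stochastic shortest-path problem with known transitions, adversarial rewards and bandit feedback. Neu, György and Szepesvári (2010) turn a bandit algorithm with regret $\rho(T)$ into a learner with regret $O(L^2\rho(T)/\alpha)$. Here $L$ is the episode length, $T$ is the number of episodes, and every policy must reach every state with probability at least $\alpha$. We give a reduction that needs no reachability assumption. Under a mild growth condition on $\rho$, its regret is $O(\max_\pi\sum_x\rho(T\mu_\pi(x)))$, where $\mu_\pi(x)$ is the probability that policy $\pi$ visits state $x$. Every minimax-optimal bandit algorithm thus becomes a minimax-optimal shortest-path learner. The same construction gives a bound that depends on the actual transition function and has no explicit dependence on the number of states. We also prove a lower bound for each transition function and each $T$, against non-oblivious opponents. The two bounds agree up to logarithmic factors on broad classes of problems, including all uniformly mixing ones with at least two actions per state.

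## 1 Introduction

Suppose that a machine is operated in cycles of $L$ days. Its wear follows a known random law that depends on the maintenance decisions. The daily profit also depends on prices, for which the operator has no model, and only the profit of the decision actually taken is observed. Over $T$ cycles, the operator would like to earn nearly as much as the best fixed maintenance rule.

Neu, György and Szepesvári (2010), henceforth NGS, formalized this as the online loop-free stochastic shortest-path (O-SSP) problem. Their main theorem is a reduction. If a bandit algorithm with regret bound $\rho$ is placed in each state, the overall regret is at most

$$\frac{L(L+1)}{2\alpha}\,\rho(T),\tag{1}$$

provided that all policies reach all states with probability at least $\alpha$. This assumption is severe: a careful maintenance rule almost never reaches the states of heavy wear. Later work removed it, but only for specially designed learning rules.

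Our main results are the following. None of them assumes reachability.

With one bandit algorithm per layer, the regret is at most twice the sum of their regret bounds (Theorem 4). With one per state, it is at most

$$112\max_\pi\sum_x\rho\big(T\mu_\pi(x)\big)\tag{2}$$

under a mild growth condition on $\rho$ (Theorem 5). Where (1) applies, (2) is $O(L\rho(T)/\sqrt\alpha)$, a gain of order $L/\sqrt\alpha$.

Applied to individual state-action pairs, Theorem 5 gives regret at most $112\,\Phi_T$, where

$$\Phi_T=\max_\pi\sum_{x,a}\varphi\big(T\mu_\pi(x)\pi(a|x)\big),\qquad \varphi(s)=\min\{s,\sqrt s\}.\tag{3}$$

We complement this with a lower bound for each transition function separately (Theorem 8). When every state has at least $A\ge2$ actions, it shows that $\Phi_T$ is the minimax regret of the given problem, up to logarithmic factors, in any of these cases (Corollary 9):

- the transitions mix uniformly;
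- the visiting probabilities of different policies have bounded ratios;
- $A\ge L$, in which case there is also an additive term independent of $T$.

In general, a further factor $\sqrt{1+L/A}$ remains. The lower bound uses a non-oblivious opponent. The upper bounds hold for both oblivious and non-oblivious opponents.

We now compare these statements with earlier work. Write $N$ for the number of state-action pairs. Zimin and Neu (2013) obtained regret $O(\sqrt{LNT\ln(N/L)})$ by mirror descent on occupancy measures. Jin, Huang and Luo (2021), refining Jin and Luo (2020), obtained the leading term $O(\sqrt{LNT})$, whose order is optimal in the worst case. Their analysis also implies a bound of order $\sqrt T\max_\pi\sum_{x,a}\sqrt{\mu_\pi(x)\pi(a|x)}$, plus terms proportional to $N$.

The quantity $\Phi_T$ never exceeds either leading term, and it can be polynomially smaller than both. For example, let each layer after the first have $S$ states with $A$ actions, and let the $i$th state be reached with probability of order $i^{-3/2}$. The two earlier leading terms are then of order $L\sqrt{SAT}$ and $LS^{1/4}\sqrt{AT}$, whereas $\Phi_T=O(LA^{1/3}T^{2/3})$ for every $S$. The earlier lower bounds known to us concern specially constructed transition functions.

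A second line of work keeps the state-by-state updates of Even-Dar et al. (2009) and NGS. Luo, Wei and Lee (2021) obtained $\sqrt T$ regret without $\alpha$ by adding dilated bonuses to exponential weights. Schlisselberg et al. (2026) improved the dependence on $L$, and Li and Tsuchiya (2026a) made it optimal. These analyses use the form of the update. To our knowledge, no reachability-free reduction to an arbitrary bandit algorithm was known. For unknown transitions, which we do not treat, see Li and Tsuchiya (2026b) and Zhang (2026).

Our construction borrows several ideas. Cutkosky and Orabona (2018) remove constraints in full-information learning by penalizing the distance to the feasible set. They also learn the magnitude and the direction of a decision separately. Agarwal et al. (2017) restart a bandit algorithm when its feedback becomes scarce, and pay for the restart with negative regret. Our update of magnitudes is related to the updates without importance weights of Zimmert and Marinov (2024). The new step in the reduction is that a single bounded penalty pays both for infeasibility and for the feedback that cannot be delivered.

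## 2 Problem definition

The nonterminal states $\mathcal X$ are divided into layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_{L-1}$, followed by a terminal state. Taking action $a\in\mathcal A(x)$ in state $x$ leads to the next layer according to the known distribution $P(\cdot|x,a)$. Let $\mathcal E$ be the finite set of state-action pairs and $\mathcal E_l$ the pairs of layer $l$. Put $N=|\mathcal E|$ and $N_l=|\mathcal E_l|$.

A policy $\pi$ visits $x$ with probability $\mu_\pi(x)$. Its occupancy measure is $q^\pi(x,a)=\mu_\pi(x)\pi(a|x)$. These vectors form a polytope $\mathcal Q$, described by nonnegativity and flow conservation (Zimin and Neu, 2013). Each $q\in\mathcal Q$ is a probability distribution on every layer and is realized by the policy $\pi(a|x)\propto q(x,a)$. We write $q(C)=\sum_{e\in C}q(e)$.

In episode $t$, the learner chooses a policy with occupancy measure $q_t$, and the opponent chooses $r_t\in[0,1]^{\mathcal E}$. The opponent may randomize and may use the earlier episodes. The learner follows its policy and sees the rewards on its path. The regret is

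$$\hat L_T=\max_{u\in\mathcal Q}\ \mathbb E\sum_{t=1}^T\langle u-q_t,r_t\rangle .$$

For a reward sequence fixed in advance, this is the regret of NGS. We let $\mathcal F_t$ contain everything determined before the $t$th path is drawn, including $r_t$.

Our bandit algorithms will jointly produce a *request* $y\in[0,\infty)^{\mathcal E}$, which need not satisfy flow conservation. We say that $q\in\mathcal Q$ and a *price* $g\in\mathbb R^{\mathcal E}$ *settle* $y$ if

$$\sum_e\big(y(e)-q(e)\big)_+\le\langle y-u,g\rangle\qquad\text{for all }u\in\mathcal Q.\tag{4}$$

All our upper bounds rest on the next lemma.

**Lemma 1.** *(a) Every request is settled by some $(q,g)$ with $g\in[0,1]^{\mathcal E}$. Such a pair can be found by linear programming.*

*(b) Suppose that $(q,g)$ settles $y$, and let $r\in[0,1]^{\mathcal E}$. Put $\beta(e)=\min\{1,q(e)/y(e)\}$, with $\beta(e)=1$ if $y(e)=0$, and define*

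$$\theta(e)=\beta(e)r(e)+1-\beta(e)-g(e).\tag{5}$$

*Then $\langle u-q,r\rangle\le\langle u-y,\theta\rangle$ for every $u\in\mathcal Q$.*

**Proof.** Let $(q,g)$ be a saddle point of $\langle y-q,g\rangle$, minimized over $\mathcal Q$ and maximized over $[0,1]^{\mathcal E}$. For every $u\in\mathcal Q$,

$$\sum_e(y(e)-q(e))_+=\max_{g'\in[0,1]^{\mathcal E}}\langle y-q,g'\rangle=\langle y-q,g\rangle\le\langle y-u,g\rangle.$$

This proves (a). For (b), let $\bar r=\theta+g$. Since $\bar r\ge r$, we have $\langle u,r\rangle\le\langle u,\bar r\rangle$. Moreover,

$$\langle y,\bar r\rangle=\sum_e\min\{y(e),q(e)\}\,r(e)+\sum_e(y(e)-q(e))_+\le\langle q,r\rangle+\langle y-u,g\rangle .$$

Adding the two inequalities and rearranging gives the claim. ∎

With the price from part (a), $\theta$ takes values in $[-1,1]$. Action values, by contrast, range over $[0,L]$. This is where we save a factor of $L$.

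## 3 Sequential prediction with bandit feedback

A bandit algorithm $B$ for $K$ arms and horizon $n$ maps the arms and rewards seen so far to a distribution, from which the next arm $I_s$ is drawn. It has *regret bound* $\rho_B(n,K)$ if

$$\max_a\ \mathbb E\sum_{s=1}^n\big(\xi_s(a)-\xi_s(I_s)\big)\le\rho_B(n,K)$$

for rewards $\xi_s\in[0,1]^K$ chosen by any randomized, non-oblivious opponent. NGS also use a non-oblivious guarantee, through their Lemma 2. Exp3 achieves $O(\sqrt{nK\ln K})$ (Auer et al., 2002), and INF achieves $O(\sqrt{nK})$ (Audibert and Bubeck, 2010). We only read the distribution of $B$ and supply it with ordinary bounded rewards.

For fixed $K$, call a regret bound $\rho:[0,\infty)\to[0,\infty)$ *regular* if $\rho(s)=s$ on $[0,1]$, $\rho(s)/s$ is nonincreasing, and $\rho(s)/\sqrt s$ is nondecreasing. Regular bounds are continuous. Examples are $\min\{s,cs^\gamma\}$ with $c\ge1$ and $\frac12\le\gamma\le1$. In particular, $\varphi$ is a regular bound for the trivial one-armed algorithm.

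Let $J$ be a random interval of episodes such that $\{t\in J\}\in\mathcal F_t$. We say that a fresh copy of $B$ is *driven at rate $w$* during $J$ if the following hold for $t\in J$, conditionally on $\mathcal F_t$.

- The copy is updated with probability $w$.
- Given an update, the arm has the copy's current distribution $p_t$.
- Given also that the arm is $a$, the copy receives the reward $(1+X)/2$. Here the *payoff* $X\in[-1,1]$ has mean $\theta_t(a)$, and $\theta_t\in[-1,1]^K$ is $\mathcal F_t$-measurable.

**Lemma 2.** *For a fixed arm $a$, let $G=\sum_{t\in J}(\theta_t(a)-\langle p_t,\theta_t\rangle)$.*

*(a) If $w=1$, $J=\{1,\dots,T\}$ and $B$ has horizon $T$, then $\mathbb EG\le2\rho_B(T,K)$.*

*(b) Suppose that $B$ has a regular bound $\rho$, is run with horizon $n=\max\{1,\lfloor Tw\rfloor\}$, and is restarted after every $n$ updates. Then*

$$\mathbb EG\le6\,\mathbb P(J\neq\emptyset)\,\rho(Tw)/w.$$

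**Proof.** Consider the following opponent for one run of $B$. It simulates the surrounding system until the next update. It then draws a payoff for each arm from the conditional law given that arm, using the constant $\theta_t(a')$ if $p_t(a')=0$. After seeing the arm chosen by $B$, it draws the rest of the episode from its conditional law. If $J$ ends early, it fills the remaining rounds with constant rewards.

This opponent is legitimate and reproduces the joint law of the system. Hence the terms of $G$ at the update times of one run have expected sum at most twice the regret bound, conditionally on the past at the start of the run. This proves (a).

For (b), condition on the past at the start of $J$. If $Tw<1$, then $G\le2T=2\rho(Tw)/w$. Otherwise the expected number of runs is at most $1+Tw/n\le3$, so the terms at update times have expected sum at most $6\rho(Tw)$. That expected sum is $w$ times the expectation of $G$. ∎

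## 4 The full-information case

The role of Lemma 1 is easiest to see when all of $r_t$ is revealed. Run one expert algorithm on each set $\mathcal E_l$, and let $y_t$ be the concatenation of their distributions. Settle $y_t$ by Lemma 1(a), play $q_t$, and give the algorithms the rewards $(1+\theta_t)/2$ from (5).

**Proposition 3.** *If the expert algorithm has non-oblivious regret bound $\rho_E$, then $\hat L_T\le2\sum_l\rho_E(T,N_l)$.*

**Proof.** By Lemma 1(b), it suffices to bound $\mathbb E\sum_t\langle u-y_t,\theta_t\rangle$. On layer $l$, this is twice the regret of the $l$th algorithm against the distribution that $u$ induces on $\mathcal E_l$. ∎

This is essentially the reduction of Cutkosky and Orabona (2018). The form of (5) matters in the bandit case, because it lets us simulate the required feedback from a single path.

## 5 The bandit case

A *block* is a subset $C$ of some $\mathcal E_l$, so a path contains at most one of its pairs. Suppose that $y_t(C)\le1$ and that $(q_t,g_t)$ settles $y_t$. After playing $q_t$, we make a *virtual draw* $(I,X)$ for $C$ as follows.

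1. If the path contains $e\in C$, accept $e$ with probability $\min\{1,y_t(e)/q_t(e)\}$. On acceptance, set $I=e$ and $X=r_t(e)-g_t(e)$.
2. If nothing was accepted, choose $I=e\in C$ with probability
$$\frac{(y_t(e)-q_t(e))_+}{1-\sum_{e'\in C}\min\{y_t(e'),q_t(e')\}}$$
and set $X=1-g_t(e)$. With the remaining probability, set $I=\bot$ and $X=0$.

The probabilities in step 2 sum to at most one because $y_t(C)\le1$. Step 1 produces $e$ with probability $\min\{y_t(e),q_t(e)\}$, and step 2 produces it with probability $(y_t(e)-q_t(e))_+$. Therefore

$$\mathbb P(I=e\mid\mathcal F_t)=y_t(e),\qquad \mathbb E[X\mid\mathcal F_t,I=e]=\theta_t(e).\tag{6}$$

**Algorithm 1** (one bandit algorithm per layer). Start a copy of $B$ with arm set $\mathcal E_l$ for each $l$. In each episode:

1. Let $y_t$ be the concatenation of their distributions.
2. Settle $y_t$ by Lemma 1(a) and play $q_t$.
3. Update each copy with the virtual draw for its layer.

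**Theorem 4.** *For every bandit algorithm $B$ and every transition function, Algorithm 1 satisfies*

$$\hat L_T\le2\sum_{l=0}^{L-1}\rho_B(T,N_l).$$

**Remark.** Every $B$ with regret $O(\sqrt{nK})$ gives $O(\sum_l\sqrt{N_lT})=O(\sqrt{LNT})$. With one state per layer, the problem consists of $L$ separate bandit problems. So for $2\le N_l\le T$, the order $\sum_l\sqrt{N_lT}$ cannot be improved, even against oblivious opponents (Auer et al., 2002).

**Proof.** By (6), each copy is driven at rate one. Apply Lemma 2(a) to each pair $e$, multiply by $u(e)$, and sum. This bounds $\mathbb E\sum_t\langle u-y_t,\theta_t\rangle$, and Lemma 1(b) completes the proof. ∎

To place a bandit algorithm in each state, we must also learn how much probability that state should request. We treat an arbitrary partition $\mathcal C$ of $\mathcal E$ into blocks. Each block $C$ has its own algorithm $B_C$ with a regular bound $\rho_C$.

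We first choose initial rates. The function $h_C(s)=\rho_C(Ts)/s$, with $h_C(0)=T$, is continuous and nonincreasing. Let $q^\circ$ maximize the concave function $\sum_C\int_0^{q(C)}h_C(s)\,ds$ over $\mathcal Q$, and put $m_C=q^\circ(C)$. The first-order optimality condition reads

$$\sum_Cu(C)h_C(m_C)\le\sum_Cm_Ch_C(m_C)=\sum_C\rho_C(Tm_C)\qquad\text{for all }u\in\mathcal Q.\tag{7}$$

Each block then keeps a balance of its virtual payoffs and requests probability proportional to the square of that balance.

**Algorithm 2** (one bandit algorithm per block). Blocks with $m_C\le1/T$ are retired from the start. Retired blocks request zero. For every other block, omitting the subscript $C$, set

$$R=\rho(Tm),\qquad b=28R,\qquad c=b^2/m,\qquad f_k=2^{-k}b,\qquad w_k=4^{-k}m.$$

The block starts in phase $k=1$ with balance $Z_1=b$. Phase $k$ uses a fresh copy of $B_C$, run as in Lemma 2(b) with $w=w_k$. In episode $t$:

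1. Each active block requests $m_tp_t$, where $m_t=Z_t^2/c$ and $p_t$ is the distribution of its algorithm.
2. Settle the combined request $y_t$ by Lemma 1(a) and play $q_t$.
3. Each active block makes a virtual draw $(I_t,X_t)$. If $I_t\ne\bot$, it passes the draw to its algorithm with probability $w_k/m_t$.
4. Each active block computes $Z_t'=Z_t+X_t$ and proceeds as follows.
   - If $Z_t'\ge f_k$, it sets $Z_{t+1}=\min\{Z_t',\sqrt c\}$.
   - If $Z_t'<f_k$ and $f_k\ge4$, it sets $Z_{t+1}=2f_k$ and enters phase $k+1$.
   - Otherwise it retires.

**Theorem 5.** *For every transition function, every partition into blocks, and all bandit algorithms with regular bounds $\rho_C$, Algorithm 2 satisfies*

$$\hat L_T\le112\max_{q\in\mathcal Q}\sum_{C\in\mathcal C}\rho_C\big(Tq(C)\big).$$

**Remark.** Taking one block per state gives (2). Regularity implies $\rho(T\mu)\le\sqrt\mu\,\rho(T)$, so (2) is at most $112\rho(T)\sum_l\sqrt{|\mathcal X_l|}$. Under the assumption of NGS we have $|\mathcal X_l|\le1/\alpha$, which gives $112L\rho(T)/\sqrt\alpha$. Taking one block per pair gives $\hat L_T\le112\,\Phi_T$.

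**Proof.** Fix $u\in\mathcal Q$ and a block $C$, and write $H=h_C(m)$. We show that

$$\mathbb E\sum_{t=1}^T\sum_{e\in C}\big(u(e)-y_t(e)\big)\theta_t(e)\le42\,u(C)H+70\,mH.\tag{8}$$

The theorem then follows by summing over blocks and using (7) and Lemma 1(b).

If $m\le1/T$, then $H=T$ and (8) follows from $\theta_t\le1$. Assume $m>1/T$. Then $R=mH$, and regularity gives $R^2\ge Tm>1$. Throughout phase $k$ we have $2\le f_k\le Z_t\le\sqrt c$. Hence $w_k\le m_t\le1$, so the algorithm is well defined, and $Z'_t\ge f_k/2$.

*The cost of a phase.* Put $s_t=\langle p_t,\theta_t\rangle$. By (6), $\mathbb E[X_t|\mathcal F_t]=m_ts_t$ and $\mathbb E[X_t^2|\mathcal F_t]\le m_t$. The identity

$$\frac c{Z_t}-\frac c{Z_t'}=\frac{X_t}{m_t}-\frac{X_t^2}{m_tZ_t'}$$

therefore gives

$$s_t\le\mathbb E\Big[\frac c{Z_t}-\frac c{Z_t'}\,\Big|\,\mathcal F_t\Big]+\frac2{f_k}.$$

During phase $k$, the bandit algorithm is driven at rate $w_k$. Regularity and $T/R\le H$ yield

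$$\frac{6\rho(Tw_k)}{w_k}+\frac{2T}{f_k}\le6\cdot2^kH+\frac{2^kH}{14}\le7\cdot2^kH.$$

Let $t^*\le T$ be the last episode in which the block is active, and let $k^*$ be the phase of that episode. By Lemma 2(b), and since $\theta_t\le1$ after retirement, every $e\in C$ satisfies

$$\mathbb E\sum_{t=1}^T\theta_t(e)\le\mathbb E\Big[\sum_{t\le t^*}\Big(\frac c{Z_t}-\frac c{Z_t'}\Big)+7H\sum_{k=1}^{k^*}2^k+T-t^*\Big].\tag{9}$$

*Paying for the phases.* The first sum on the right of (9) equals

$$\frac cb-\frac c{Z'_{t^*}}+\sum_{t<t^*}\Big(\frac c{Z_{t+1}}-\frac c{Z_t'}\Big),$$

and $c/b=28H$. Let $S=\sum_{t<t^*}(Z_t'-\sqrt c)_+$ be the total amount removed by the cap. The other terms are bounded as follows.

- When the cap applies, the summand is $\sqrt c\,(Z_t'-\sqrt c)/Z_t'\le Z_t'-\sqrt c$.
- When the block enters phase $k\ge2$, the summand is at most $-c/(2f_{k-1})=-7\cdot2^kH$. All remaining summands vanish.
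- If $t^*<T$, the block retired, so $c/Z'_{t^*}\ge c/4\ge T$. Thus $c/Z'_{t^*}\ge T-t^*$ in every case.

Substituting into (9), the costs of all phases but the first cancel, and

$$\mathbb E\sum_{t=1}^T\theta_t(e)\le42H+\mathbb ES.\tag{10}$$

*The earnings of the block.* At the end of phase $k$, the balance is raised by at most $\frac32f_k$. These raises total at most $\frac32b$. Since $Z'_{t^*}>0$, we have $\sum_{t\le t^*}X_t\ge S-\frac52b$. Hence

$$\mathbb E\sum_{t=1}^T\sum_{e\in C}y_t(e)\theta_t(e)=\mathbb E\sum_{t\le t^*}X_t\ge\mathbb ES-70R.\tag{11}$$

Multiply (10) by $u(e)$, sum over $e\in C$, and subtract (11). Since $u(C)\le1$, this gives (8). ∎

Algorithm 2 solves a linear program in each episode. At the cost of a factor $L$, this can be replaced by one forward and one backward pass through the layers. The learner then plays exactly the distributions proposed by the bandit algorithms.

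**Theorem 6.** *With one block per state, there is a variant of Algorithm 2 with*

$$\hat L_T\le112\,L\max_\pi\sum_x\rho_x\big(T\mu_\pi(x)\big)$$

*that uses $O(N|\mathcal X|)$ operations per episode, besides the calls to the bandit algorithms.*

**Proof.** Write the request as $y(x,a)=m(x)\pi(a|x)$, with $\pi$ arbitrary at retired states, and take $q=q^\pi$. Let $d(x)=\mathbb I\{m(x)>\mu_\pi(x)\}$, and let $v$ be the value function of $\pi$ for the reward $d$. Define

$$g(x,a)=v(x)-\sum_{x'}P(x'|x,a)v(x').$$

The Bellman equation gives $\sum_a\pi(a|x)g(x,a)=d(x)$, so $\langle y,g\rangle=\sum_xm(x)d(x)$. Telescoping gives $\langle u,g\rangle=v(x_0)=\sum_x\mu_\pi(x)d(x)$ for every $u\in\mathcal Q$. Thus (4) holds with equality.

Since $1-L\le g\le L$, the payoffs and $\theta$ lie in $[-L,L]$. Divide them by $L$ and apply the proof of Theorem 5. ∎

Lemma 1 holds separately in each episode, so guarantees against changing comparators also transfer. The next result removes the reachability assumption from the tracking theorem of NGS.

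**Theorem 7.** *Suppose that, against non-oblivious opponents, $B$ has regret at most $\rho_B(T,K,M)$ relative to every fixed arm sequence with at most $M$ constant segments. Then Algorithm 1 has regret at most $2\sum_l\rho_B(T,N_l,M)$ relative to every fixed policy sequence with at most $M$ constant segments.*

**Proof.** Apply Lemma 1(b) with the comparator's occupancy measure $u_t$. On each layer, $(u_t)$ is an average of arm sequences with at most $M$ segments, obtained by drawing one pair per segment. The proof of Lemma 2(a) applies to each such sequence. ∎

## 6 A lower bound for each transition function

For $q\in\mathcal Q$ and $\lambda>0$, let $k_x(q,\lambda)$ be the number of actions with $q(x,a)\ge\lambda$. Define

$$n(\lambda)=\max_{q\in\mathcal Q}\sum_x\big(k_x(q,\lambda)-1\big)_+,\qquad W_T=\max_{\lambda>0}n(\lambda)\varphi(T\lambda).$$

Thus $n(\lambda)$ counts the alternative actions that one policy can test simultaneously at rate $\lambda$. The maximum over $\lambda$ is attained because $\mathcal Q$ is compact.

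**Theorem 8.** *There is an absolute constant $c_0>0$ such that, for every transition function, every $T$ and every learner, some non-oblivious opponent forces $\hat L_T\ge c_0W_T$.*

**Remark.** As in Auer et al. (2002), we hide a slightly better choice in noise. The new difficulty is that information about early decisions also reveals which later states the hidden policy visits. The variance estimate below shows that this information does not accumulate with $L$.

**Proof.** Assume $W_T>0$. Let $\lambda$ and $q=q^\pi$ attain it, and write $\mu=\mu_\pi$ and $n=n(\lambda)$. Call $x$ *relevant* if $k_x(q,\lambda)\ge2$. Such states have $\mu(x)\ge2\lambda$. Let $D$ consist of the pairs at relevant states with $q(e)\ge\lambda$. Put

$$n_0=\lceil32T\lambda\rceil,\qquad \Delta=\frac1{17\sqrt{n_0}},\qquad \epsilon=(1+4\Delta^2)^{n_0}-1\le\frac1{64}.$$

*The opponent.* Independently at each state, draw $\sigma(x)\sim\pi(\cdot|x)$. If $e=(x,\sigma(x))\in D$, *mark* it with probability $\lambda/(2q(e))$. Let $M_e$ indicate that $e$ is marked. Each pair of $D$ at $x$ is marked with probability $\gamma_x=\lambda/(2\mu(x))$, and with probability at least $\frac12$ nothing at $x$ is marked.

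Let $\mathcal H_t$ be the learner's information when it starts episode $t$, including its random choices. For a function $f$ of the hidden variables, write $\langle f\rangle_t=\mathbb E[f|\mathcal H_t]$. A pair of $D$ is *open* until it has been visited $n_0$ times. Open pairs receive conditionally independent Bernoulli rewards with means

$$\tfrac12+\tfrac\Delta2\big(M_e-\langle M_e\rangle_t\big).$$

All other pairs receive reward $\frac12$.

The learner earns $L/2$ per episode in expectation. Each factor of the likelihood involves the hidden variables of a single state, so these variables remain independent across states given $\mathcal H_t$. Also, $\mu_\sigma(x)$ depends only on earlier layers. The expected regret against $\sigma$ in episode $t$ is therefore

$$\frac\Delta2\,\mathbb E\sum_{e=(x,a)\text{ open}}\langle\mu_\sigma(x)\rangle_t\,\langle M_e\rangle_t\,\langle\mathbb I\{\sigma(x)\ne a\}\rangle_t.\tag{12}$$

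*The three factors stay close to their means.* Consider a table $Y$ that holds, for each $e\in D$, $n_0$ conditionally independent signs with mean $2\Delta M_e$. The learner's history can be generated from $Y$ and independent randomness. On a visit to an open pair, use its next table entry with probability $\frac12$. Otherwise use an independent sign with mean $-2\Delta\langle M_e\rangle_t$. Then map the sign to $\{0,1\}$. Consequently,

$$\operatorname{Var}\langle f\rangle_t\le\operatorname{Var}\mathbb E[f|Y].\tag{13}$$

Let $f$ be a centered function of the hidden variables at a relevant state $x$, and let $f_e$ be its value when $e$ is marked. Let $\mathbb E_0$ refer to uniformly random signs, and let $\Lambda_e$ be the likelihood ratio of row $e$ when $e$ is marked. Under $\mathbb E_0$, the $\Lambda_e$ are independent with mean $1$ and variance $\epsilon$.

The rows at $x$ have joint density $\bar\Lambda=1+\gamma_x\sum_e(\Lambda_e-1)\ge\frac12$, where the sum is over the pairs of $D$ at $x$. Bayes' rule gives $\bar\Lambda\,\mathbb E[f|Y]=\gamma_x\sum_ef_e(\Lambda_e-1)$. Hence

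$$\operatorname{Var}\mathbb E[f|Y]=\mathbb E_0\frac{\big(\gamma_x\sum_ef_e(\Lambda_e-1)\big)^2}{\bar\Lambda}\le2\epsilon\gamma_x^2\sum_ef_e^2\le2\epsilon\gamma_x\operatorname{Var}f.\tag{14}$$

Call variance divided by squared mean the *relative variance*. By (13) and (14), the second factor in (12) has relative variance at most $2\epsilon$. The third factor has mean $1-\pi(a|x)\ge2\gamma_x$, so its relative variance is at most $\epsilon$.

For the first factor, let $\pi^Y(a|x)=\mathbb P(\sigma(x)=a|Y)$ and $\mu^Y=\mu_{\pi^Y}$. By independence across states, $\mathbb E[\mu_\sigma(z)|Y]=\mu^Y(z)$. We prove by induction over layers that

$$\operatorname{Var}\mu^Y(z)\le\epsilon\mu(z)^2\qquad\text{for every relevant }z.\tag{15}$$

Let $h_z(x,a)$ be the probability of reaching $z$ from $(x,a)$ under $\pi$. Replacing $\pi$ by $\pi^Y$ one layer at a time gives

$$\mu^Y(z)-\mu(z)=\sum_x\mu^Y(x)\delta_x,\qquad \delta_x=\sum_a\big(\pi^Y(a|x)-\pi(a|x)\big)h_z(x,a),$$

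where $x$ ranges over relevant states in layers before $z$. Each $\delta_x$ is centered and depends only on the rows at $x$, while $\mu^Y(x)$ depends only on rows in earlier layers. The summands are therefore orthogonal.

The induction hypothesis gives $\mathbb E\mu^Y(x)^2\le2\mu(x)^2$. Together with (14), this yields

$$\operatorname{Var}\mu^Y(z)\le2\epsilon\lambda\sum_x\mu(x)\operatorname{Var}_{a\sim\pi(\cdot|x)}h_z(x,a).$$

Now reveal a path of $\pi$ step by step, and consider the martingale formed by the conditional probabilities of visiting $z$. The last sum is the contribution of the action draws to its total variance, which is at most $\mu(z)$. Since $2\lambda\le\mu(z)$, this proves (15).

By Chebyshev's inequality, for each $e\in D$ and each $t$, all three factors in (12) are at least half their means with probability at least $1-16\epsilon\ge\frac34$.

*Many pairs stay open.* Let $\bar q=\frac1T\mathbb E\sum_tq_t$ and $q'=(q+\bar q)/2\in\mathcal Q$. Call $e\in D$ *light* if $q'(e)<4\lambda$. Since $\varphi(4s)\ge2\varphi(s)$, the choice of $\lambda$ gives $n(4\lambda)\le n/2$. The number of light pairs is therefore at least

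$$\sum_{x\text{ relevant}}\big(k_x(q,\lambda)-k_x(q',4\lambda)\big)\ge n-n(4\lambda)\ge n/2.$$

Let $e=(x,a)$ be light. Then $\bar q(e)<8\lambda$, so by Markov's inequality $e$ stays open with probability at least $\frac34$. Also $q(e)<8\lambda$, while another action at $x$ has occupancy at least $\lambda$. Hence $1-\pi(a|x)\ge\frac19$, and the product of the three means in (12) is at least $\lambda/18$.

So with probability at least $\frac12$, the pair $e$ contributes at least $\lambda/144$ to the sum in (12). All terms of that sum are nonnegative. The total expected regret against $\sigma$ is thus at least

$$T\cdot\frac\Delta2\cdot\frac n2\cdot\frac\lambda{288}\ge\frac{n\,\varphi(T\lambda)}{1152\cdot17\sqrt{33}},$$

where we used $n_0\le33\max\{1,T\lambda\}$. Some value of the hidden variables achieves at least this average. Fixing that value gives the required opponent and comparator. ∎

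To compare the two bounds, let $\Phi_T^-$ be defined as in (3), but with one largest term omitted at each state. Let $\hat L_T^*$ be the minimax regret of the given problem against non-oblivious opponents.

**Corollary 9.** *For every transition function and every $T$,*

$$\frac{c_0\,\Phi_T^-}{1+\ln N}\le\hat L_T^*\le112\,\Phi_T.$$

*If every state has at least $A\ge2$ actions, the following also hold.*

*(a) If $\mu_\pi(x)\le\kappa\mu_{\pi'}(x)$ for all $x,\pi,\pi'$, then $\Phi_T\le2\kappa\Phi_T^-$.*

*(b) With $\tau=L$,*

$$\Phi_T\le\min\Big\{(3+2\tau)\Phi_T^-,\ \ \big(5+2\sqrt{\tau/A}\big)\Phi_T^-+\tfrac14\tau|\mathcal X|\Big\}.$$

*(c) Suppose that the transitions mix uniformly: any two transition distributions from the same layer are within total variation distance $1-\delta$. Then (b) also holds with $\tau=\max\{1,\lceil\delta^{-1}\ln T\rceil\}$.*

**Proof.** Take a maximizer for $\Phi_T^-$, and sort the positive occupancies that are not omitted as $\lambda_1\ge\lambda_2\ge\cdots$. Then $n(\lambda_i)\ge i$, so $\varphi(T\lambda_i)\le W_T/i$. Summing gives $\Phi_T^-\le(1+\ln N)W_T$. The first claim now follows from Theorems 5 and 8.

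For (a), let $\mu^0$ be the state distribution of the uniform policy, and put $A_x=|\mathcal A(x)|$. By concavity, every $q\in\mathcal Q$ satisfies

$$\sum_a\varphi(Tq(x,a))\le\kappa A_x\,\varphi\big(T\mu^0(x)/A_x\big).$$

Use $A_x\le2(A_x-1)$ and sum over states.

For (b) and (c), let $\pi$ attain $\Phi_T$, so that $\Phi_T\le\Phi_T^-+\sum_x\varphi(T\mu_\pi(x))$. Let $\pi_j$ follow $\pi$, except that it chooses uniformly among $A$ fixed actions in the layers congruent to $j$ modulo $\tau$. For $x$ in such a layer, put $s_x=T\mu_{\pi_j}(x)$. The average of the $\tau$ occupancy measures $q^{\pi_j}$ shows that

$$\sum_xA\,\varphi\big(s_x/(\tau A)\big)\le2\Phi_T^-.\tag{16}$$

If $\tau=L$, then $s_x=T\mu_\pi(x)$. In case (c), couple the paths of $\pi$ and $\pi_j$ between consecutive modified layers. At each modified layer, their state distributions are within total variation distance $(1-\delta)^\tau\le1/T$. Since $\varphi$ is nondecreasing and 1-Lipschitz, in both cases

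$$\sum_x\varphi(T\mu_\pi(x))\le L+\sum_x\varphi(s_x).$$

A policy that splits evenly between two actions at every state shows that $L\le2\Phi_T^-$. Thus $\Phi_T\le3\Phi_T^-+\sum_x\varphi(s_x)$. It remains to combine (16) with

$$\varphi(s)\le\tau A\,\varphi\Big(\frac s{\tau A}\Big),\qquad \varphi(s)\le\Big(1+\sqrt{\frac\tau A}\Big)A\,\varphi\Big(\frac s{\tau A}\Big)+\frac\tau4.$$

The first inequality follows from concavity. The second is immediate for $s\ge\tau A$, and otherwise follows from $\sqrt s\le s/\tau+\tau/4$. ∎

## 7 Conclusions and future work

We have reduced the O-SSP problem to multi-armed bandits with no reachability assumption and with only a constant-factor loss in the worst case. The resulting bound $\Phi_T$ replaces the size of the state space by a quantity computed from the transition function. Under the conditions of Corollary 9, it describes the minimax regret of each individual problem up to logarithmic factors.

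Three questions remain open. First, the upper and lower bounds can differ by horizon factors when mixing is slow and there are few actions, and by more when some states have a single action. Second, Theorem 8 uses an opponent that reacts to the learner, and we do not determine the minimax regret of each transition function against oblivious opponents. Third, we do not know whether the bound of Theorem 5 can be attained for arbitrary bandit algorithms at the computational cost of Theorem 6.
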